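# One-Pass Approximation Algorithms for Masking and Finding Distinct Quasi-Identifiers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a table with $n$ tuples and $m$ attributes, a $\beta$-distinct quasi-identifier is a set of attributes on which the tuples take at least $\beta n$ values. Motwani and Xu studied how to find a small one, and how to mask them all by deleting few attributes. Their masking algorithm has no guarantee on the number of deletions. Their algorithm for finding a small one covers only $\beta=1$ and stores a number of tuples that grows as $\sqrt n$.

We approximate both problems for every $\beta$, allowing the output to miss $\beta$ by a tolerance $\epsilon$. For masking, a deterministic polynomial-time algorithm deletes at most $(1+1/\epsilon)\log_2 n$ times the optimal number of attributes. For fixed $\beta,\epsilon,\gamma>0$ with $\beta+\epsilon<1$, no polynomial-time algorithm has ratio $(\log n)^{1-\gamma}$ unless NP has quasi-polynomial time algorithms. The algorithm extends to $K$-anonymity by full-domain generalization, with ratio $(K/\epsilon)\log_2 n$ and $\epsilon n$ extra suppressed tuples.

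We also give randomized algorithms for both problems that make one pass over an arbitrarily ordered stream of known length. Their space is polynomial in $m$, $1/\epsilon$ and $\log n$. Their ratios are $O(\epsilon^{-1}\log m\log^2 n)$ for masking and $O(\epsilon^{-1}\log m\log n)$ for finding.

## 1. INTRODUCTION

A table without names can still identify the people in it, because a few ordinary attributes taken together may single out most records [18]. The publisher would like to withhold as few attributes as possible while preventing this. An attacker, or an auditor, would like to know the smallest combination that identifies many records.

Motwani and Xu [14] formulated these as the problems of *masking* and *finding* quasi-identifiers, and looked for approximation algorithms that read a large table once in little memory. They used two measures. The separation ratio counts the pairs of tuples that are told apart, and can be estimated from a small sample. The distinct ratio counts different values. It is the measure that corresponds to $K$-anonymity on average, and their work leaves three gaps for it.

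First, their masking algorithm is a heuristic. Its output meets the privacy constraint, but the number of deletions is not compared with the optimum. Second, their algorithm for approximate minimum keys needs space $O(m\sqrt{mn})$, against $O(m^2)$ for separation. Third, they leave open the problem of approximating the minimum $\beta$-distinct quasi-identifier for $\beta<1$ [14, Section 2.5].

Sampling is a real obstacle here. A masking algorithm with any finite approximation ratio must delete nothing when the table is already safe, so it can be used to estimate the distinct ratio. Doing so within a small additive constant requires reading $n^{1-o(1)}$ tuples [15]. Keeping a distinct-value sketch for each attribute set avoids this obstacle, but takes $2^m$ sketches.

This paper addresses all three gaps. Our streaming algorithms store a few random tuples, compare every later tuple with them, and change the solution as the stream goes by. The masking algorithms rest on the fact that each tuple can be assigned $\log_2 n$ attributes so that any two different tuples differ on an attribute assigned to one of them. The main technical step is a replacement for this assignment that can be computed in one pass while attributes are being deleted.

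### 1.1 Definitions and Overview of Results

The tuples are $x_1,\dots,x_n$ and the attributes are $[m]=\{1,\dots,m\}$, where $n,m\ge2$. An attribute set $A$ partitions the tuples into *$A$-classes* of tuples that agree on $A$. Let $F(A)$ be the number of classes. The *distinct ratio* of $A$ is $F(A)/n$. We write $\bar D=[m]\setminus D$ for the attributes that remain after deleting $D$.

**Finding Problem:** given $\beta$ with $1/n<\beta\le F([m])/n$, find a smallest $A$ with $F(A)\ge\beta n$.

**Masking Problem:** given $\beta\in[1/n,1]$, find a smallest $D$ with $F(\bar D)\le\beta n$.

In both problems $k^*$ denotes the optimal size. As in the problem definition of [14], the masking objective counts deleted attributes. We claim no ratio for the number of published attributes.

| | zip | city | sex |
|---|---|---|---|
| 1 | 02108 | Boston | F |
| 2 | 02108 | Boston | M |
| 3 | 60601 | Chicago | F |
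| 4 | 60601 | Chicago | M |
| 5 | 80202 | Denver | F |
| 6 | 80202 | Denver | M |

*Table 1: An example with three attributes.*

For $\beta=1/3$, the optimal masking of Table 1 deletes *zip* and *city*. Deleting either one alone leaves all six tuples distinct. Thus the effect of a single deletion is a poor guide to its usefulness.

Throughout, $\epsilon,\delta\in(0,1)$, $\log$ is to base 2, and $H_t=1+\frac12+\dots+\frac1t$. For a vector $z$ indexed by attributes, $z(A)=\sum_{a\in A}z_a$. A streaming algorithm knows $n$, sees the tuples in an arbitrary fixed order, and outputs an attribute set. Space is counted in words, each holding an attribute value or a number of logarithmic length.

Our results are as follows. In items 1 and 4 the failure probability is an arbitrarily small constant.

1. **Finding in one pass.** In space $O(m^2/\epsilon^2)$ we find a set of $O(k^*\epsilon^{-1}\log m\log n)$ attributes with distinct ratio at least $\beta-\epsilon$. For $\beta=1$ and fixed $\epsilon$, this removes the dependence on $n$ from the space bound of [14], at the price of an $O(\log m)$ factor in the ratio. (Section 2)
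2. **The approximability of masking.** In polynomial time we delete at most $(1+1/\epsilon)k^*\log n$ attributes and leave distinct ratio at most $(1+\epsilon)\beta$. For fixed $\beta$ and $\epsilon$ with $\beta+\epsilon<1$, the exponent of $\log n$ is optimal unless NP has quasi-polynomial time algorithms. (Sections 3.1 and 3.2)
3. **Full-domain generalization.** We approximate the cheapest $K$-anonymous generalization within $(K/\epsilon)\log n$, exceeding the allowance of suppressed tuples by at most $\epsilon n$. (Section 3.3)
4. **Masking in one pass.** In space $O(\epsilon^{-2}m^3\log m\log^2 n)$ we choose $O(k^*\epsilon^{-1}\log m\log^2 n)$ attributes whose deletion leaves distinct ratio at most $\beta+\epsilon$. (Section 4)

## 2. FINDING QUASI-IDENTIFIERS IN ONE PASS

### 2.1 Anchors

Say that index $i$ is *last for $A$* if no $x_j$ with $j>i$ agrees with $x_i$ on $A$. Exactly $F(A)$ indices are last for $A$. An *anchor* is a uniformly random index, chosen before the pass, whose tuple we store when it arrives. Repeated indices count as separate anchors.

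**LEMMA 1.** *Choose $s=\lceil 8\epsilon^{-2}\ln(6\cdot2^m/\delta)\rceil$ independent anchors. With probability at least $1-\delta/3$, for every $A$ the fraction of anchors that are last for $A$ is within $\epsilon/4$ of $F(A)/n$.*

PROOF. By Hoeffding's inequality, a given $A$ fails with probability at most $2e^{-s\epsilon^2/8}$. There are $2^m$ sets. $\square$

Making an anchor last means separating it from every later tuple, which is an online covering problem. We do not know which anchors the optimum makes last, and the others may be very expensive. We therefore let each anchor influence the solution only once, and only slightly.

### 2.2 The Algorithm

The *One-Pass Finding Algorithm* uses the anchors of Lemma 1. Put $\eta_k=4k\log(2m)/(\epsilon s)$. The *guesses* are the powers of two $k<2m$ with $\eta_k\le1$. Steps 1–3 run in parallel for all guesses.

1. Set $z_a=1/m$ for every attribute $a$. All anchors are active.
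2. When $x_j$ arrives, consider each active anchor $i<j$ in turn. Let $\Delta$ be the set of attributes on which $x_i$ and $x_j$ differ. If $z(\Delta)<1$, multiply $z_a$ by $1+\eta_k$ for all $a\in\Delta$ and retire the anchor.
3. After the pass, accept $k$ if at least $(\beta-\epsilon/2)s$ anchors are active.
4. Take the weights of the smallest accepted guess. Put each $a$ in the output $A$ independently with probability $\min(1,\lambda z_a)$, where $\lambda=\ln(3n^2/\delta)$. If no guess is accepted, output $[m]$.

**THEOREM 2.** *The algorithm runs in polynomial time and space $O(\epsilon^{-2}m(m+\log(1/\delta)))$. With probability at least $1-\delta$, its output has distinct ratio at least $\beta-\epsilon$ and size $O(k^*\epsilon^{-1}\log m\log(n/\delta))$.*

PROOF. The space is dominated by the $s$ stored tuples, since a weight can be stored as an integer exponent. Assume the event of Lemma 1.

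We first bound the distinct ratio. The set $[m]$ is feasible, so suppose that some guess is accepted. Weights never decrease. Hence, if anchor $i$ is active at the end, every $x_j$ with $j>i$ differs from $x_i$ on a set of final weight at least 1. The output misses such a set with probability at most $e^{-\lambda}$. There are at most $n^2$ pairs, so with probability at least $1-\delta/3$ all active anchors are last for $A$. Lemma 1 then gives $F(A)/n\ge\beta-3\epsilon/4$.

Next we bound the size. Let $k$ be the power of two in $[k^*,2k^*)$. If $k$ is not a guess, then $\eta_k>1$ and $s\ge4m/\epsilon^2$ imply $m<k\log(2m)$, so any output is small enough.

Otherwise consider the run for $k$, and let $A^*$ be optimal. At least $(\beta-\epsilon/4)s$ anchors are last for $A^*$. When one of them retires, $\Delta$ meets $A^*$, so a weight in $A^*$ is multiplied. A weight is multiplied only while it is below 1, and therefore stays below 2. It is thus multiplied at most $\log(2m)/\log(1+\eta_k)\le\log(2m)/\eta_k$ times. So at most $k\log(2m)/\eta_k=\epsilon s/4$ of these anchors retire, and $k$ is accepted.

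The guess used in Step 4 is therefore at most $k$. Each retirement in its run adds at most $\eta_k$ to the total weight. The expected output size is at most
$$\mu=\lambda(1+\eta_ks)=\lambda\bigl(1+4k\log(2m)/\epsilon\bigr).$$
By the Chernoff bound, the size exceeds $2\mu$ with probability at most $e^{-\mu/3}\le e^{-\lambda}\le\delta/3$. $\square$

## 3. MASKING QUASI-IDENTIFIERS

In this section the whole table is available.

### 3.1 Hardness Result

Let $X_K(D)$ be the number of tuples whose $\bar D$-class has fewer than $K$ members. In particular, $X_2(D)$ counts the tuples that remain unique, and $X_2(D)\le F(\bar D)$.

**THEOREM 3.** *Fix $0<\beta<\beta'<1$, $\gamma\in(0,1)$ and an integer $K\ge2$. Unless NP has quasi-polynomial time algorithms, no polynomial-time algorithm, given a table and an integer $k$, distinguishes the following cases.*

- *Yes: some $D$ of size $k$ has $F(\bar D)\le\beta n$ and $X_K(D)\le\beta n$.*
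- *No: every $D$ of size at most $k(\log n)^{1-\gamma}$ has $X_2(D)>\beta' n$.*

Thus a nearly logarithmic loss is unavoidable even if the optimum must reach distinct ratio $0.01$ and the algorithm need only reach $0.99$. The proof is in the appendix.

### 3.2 A Logarithmic Approximation Algorithm

**LEMMA 4.** *Let $S$ be a list of $N$ tuples, possibly with repetitions, and let $B$ be an attribute set. One can efficiently assign to each $x\in S$ a set $L(x)\subseteq B$ of size at most $\log N$, so that any $x,y\in S$ that differ on $B$ differ on an attribute of $L(x)\cup L(y)$.*

PROOF. Order $B$. For each $a\in B$, group $S$ by the values of the attributes preceding $a$, and choose in each group a most frequent value of $a$. Put $a$ in $L(x)$ if $x[a]$ is not the value chosen for the group of $x$. Each time this happens, splitting on $a$ at least halves the group of $x$, so $|L(x)|\le\log N$.

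If $a$ is the first attribute on which $x$ and $y$ differ, they lie in the same group for $a$. At most one of them has the chosen value. $\square$

Call the members of $L(x)$ the *light attributes* of $x$. A deletion can merge two tuples only if it removes a light attribute of one of them.

The *Light Attribute Algorithm* allows each attribute a deletion cost $c_a\ge0$. Start with $D=\emptyset$ and payments $p_a=0$. While $F(\bar D)>(1+\epsilon)\beta n$, do the following.

1. Let $S$ contain one tuple from each $\bar D$-class. Apply Lemma 4 with $B=\bar D$.
2. Let $w_a$ be the number of $x\in S$ with $a\in L(x)$.
3. Raise all payments $p_a$ at rates $w_a$ until $p_a=c_a$ for some $a\notin D$. Add this attribute to $D$.

**THEOREM 5.** *Let $D^*$ be any set with $F(\overline{D^*})\le\beta n$. The algorithm outputs in polynomial time a set $D$ with $F(\bar D)\le(1+\epsilon)\beta n$ and $c(D)\le(1+1/\epsilon)(\log n)\,c(D^*)$.*

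PROOF. Consider a round, and let $N=|S|>(1+\epsilon)\beta n$. By Lemma 4, the tuples $x\in S$ with $L(x)\cap D^*=\emptyset$ differ pairwise outside $D^*$. There are thus at most $\beta n$ of them, and
$$w(D^*)\ge N-\beta n\ge\frac{\epsilon}{1+\epsilon}N,\qquad w([m])\le N\log n .$$
In particular some rate is positive, so Step 3 ends. There are at most $m$ rounds.

With $\alpha=(1+1/\epsilon)\log n$, every round has $w([m])\le\alpha\,w(D^*)$. Summing the payments over the rounds gives
$$c(D)=p(D)\le p([m])\le\alpha\,p(D^*)\le\alpha\,c(D^*).\qquad\square\tag{1}$$

Once attribute values have been renamed as integers in $[n]$, the running time is $O(nm^2)$.

### 3.3 Full-Domain Generalization and K-Anonymity

In full-domain generalization [16, 10], each column $g$ has a chain of coarser and coarser versions, such as date of birth, year of birth and decade of birth, followed by complete removal. The publisher picks one level per column and then suppresses at most $b$ tuples, so that every remaining class has at least $K$ members. Raising column $g$ by $t$ levels costs $c(g,t)$, which is nondecreasing in $t$ with $c(g,0)=0$. Costs add over columns.

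Treat the versions of $g$ as attributes $(g,1),(g,2),\dots$, finest first. A generalization is then a set $D$ consisting of a prefix of each chain. It is feasible if $X_K(D)\le b$.

Fix $2\le K'\le K\le n$, and change the algorithm in three places.

1. Repeat while $X_{K'}(D)>b+\epsilon n$.
2. Let $S$ consist of all $n$ tuples.
3. Raise payments until $\sum_{t'\le t}p_{(g,t')}=c(g,t)$ for some $(g,t)\notin D$. Then add $(g,1),\dots,(g,t)$ to $D$.

**THEOREM 6.** *Let $D^*$ be any generalization with $X_K(D^*)\le b$. The modified algorithm outputs in polynomial time a generalization $D$ with $X_{K'}(D)\le b+\epsilon n$, whose cost is at most*
$$\frac{K}{K-K'+1}\cdot\frac{\log n}{\epsilon}$$
*times that of $D^*$. The factor is $(K/\epsilon)\log n$ for $K'=K$, and at most $(2/\epsilon)\log n$ for $K'=\lceil K/2\rceil$.*

PROOF. The payment on a prefix never exceeds its cost, and the payment on the deleted prefix of each column equals its cost. So the argument of (1) applies. Since $w([m])\le n\log n$, it suffices to show that $w(D^*)\ge\kappa\epsilon n$ in every round, where $\kappa=(K-K'+1)/K$.

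Call $x$ *hit* if $L(x)$ meets $D^*$, and *exposed* if its $\bar D$-class has fewer than $K'$ members. Consider the classes of the attributes outside $D\cup D^*$. Those with fewer than $K$ members hold at most $b$ tuples in total. Hence the others hold more than $\epsilon n$ exposed tuples.

Let $C$ be a class with $|C|\ge K$. By Lemma 4, the tuples of $C$ that are not hit all agree on $\bar D$. If none of them is exposed, every exposed tuple of $C$ is hit. Otherwise there are at most $K'-1$ of them, so at least $|C|-K'+1\ge\kappa|C|$ tuples of $C$ are hit. In both cases the number of hit tuples in $C$ is at least $\kappa$ times the number of exposed ones. Summing over $C$ gives $w(D^*)\ge\kappa\epsilon n$. $\square$

## 4. MASKING IN ONE PASS

The Light Attribute Algorithm regroups the table after each deletion. In a stream this is impossible, because the earlier tuples are gone and two tuples that should be merged may arrive far apart. We replace light attributes by *charges*, which an anchor can compute from later tuples alone. Their two key properties hold however the deleted set grows during the pass.

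### 4.1 Charges

A *schedule* is a chain $D_1\subseteq\dots\subseteq D_n\subseteq[m]$, where $D_j$ represents the attributes already deleted when $x_j$ arrives. There are $(n+1)^m$ schedules. Fix one, and for $i<j$ put
$$\Delta_{ij}=\{a\notin D_j: x_i[a]\ne x_j[a]\}.$$

Let $\pi$ be an ordering of the attributes. If $\Delta_{ij}\neq\emptyset$, let $a$ be its first attribute in $\pi$, and define the *rank*
$$r_{ij}=\bigl|\{l: i<l\le j,\ \Delta_{il}\text{ contains no attribute preceding }a\}\bigr|.$$
The pair $(i,j)$ *charges* $1/r_{ij}$ to $a$. A pair with $\Delta_{ij}=\emptyset$ charges nothing.

Let $W_a^t(i,\pi)$ be the total charged to $a$ by the pairs $(i,j)$ with $j\le t$. These pairs have different ranks, so
$$0\le W_a^t(i,\pi)\le H_n.\tag{2}$$

The first property says that an attribute which keeps many pairs apart receives a large charge, even if those pairs themselves have large ranks.

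**LEMMA 7.** *Fix a schedule, $\pi$, $a$ and $t$. Let $P$ be a set of pairs $(i,j)$ with $i<j\le t$, all of which charge $a$. Suppose that no two have the same first index and no two have the same second index. Then $|P|\le2\sum_i W_a^t(i,\pi)$.*

PROOF. Take $(i,j)\in P$. Let $Z$ be the set of indices counted by $r=r_{ij}$. To each $l\in Z$ we assign a pair that charges at least $1/r$ to $a$. Note that $a\notin D_l$, because $D_l\subseteq D_j$.

Suppose first that $x_l[a]\ne x_i[a]$. Then $a$ is the first attribute of $\Delta_{il}$, and $r_{il}=|Z\cap(i,l]|\le r$. Assign $(i,l)$.

Suppose instead that $x_l[a]=x_i[a]$. Then $x_l[a]\ne x_j[a]$ and $l<j$. On attributes that precede $a$ and lie outside $D_j$, both $x_l$ and $x_j$ agree with $x_i$. Hence $(l,j)$ charges $a$. Let $h$ be any index counted by $r_{lj}$. On attributes that precede $a$ and lie outside $D_h$, the tuple $x_h$ agrees with $x_l$. The tuple $x_l$ agrees with $x_i$ there, because $D_l\subseteq D_h$. So $h\in Z$, which shows $r_{lj}\le r$. Assign $(l,j)$.

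The $r$ assigned pairs are distinct and together charge at least 1. Each has first index $i$ or second index $j$, and its second index is at most $t$. By the assumption on $P$, any pair is assigned by at most two members of $P$. $\square$

The second property says that the total charge is small when the ordering is random. Put
$$\Lambda=H_n\bigl(1+2(1+\ln n)H_m\bigr)=O(\log m\log^2n).$$

**LEMMA 8.** *For every schedule and every $i$, a uniformly random $\pi$ satisfies $\mathbb E\sum_aW_a^n(i,\pi)\le\Lambda$.*

PROOF. Reveal $\pi$ one attribute at a time. When $u$ attributes remain, they form a uniformly random $u$-element set $R$. Call $j>i$ *alive* if $\Delta_{ij}\subseteq R$. Let $M_u$ be the largest size of $\Delta_{ij}$ over alive $j$, or 0 if there is none.

The next attribute $a$ is uniform in $R$. The pair $(i,j)$ charges $a$ exactly when $j$ is alive and $a\in\Delta_{ij}$. If $j$ is the $r$-th smallest alive index, this charge is $1/r$. Given $R$, the expected charge to $a$ is therefore at most $H_nM_u/u$.

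For $u=m$ we have $M_u/u\le1$. For $u<m$ put $c=(m-u)/m$. A fixed set $\Delta$ lies in $R$ with probability at most $(u/m)^{|\Delta|}\le e^{-c|\Delta|}$. Hence
$$\mathbb E M_u\le\int_0^\infty\min(1,ne^{-cy})\,dy=\frac{1+\ln n}{c}.$$
The expected total charge is at most
$$H_n\Bigl(1+(1+\ln n)\sum_{u=1}^{m-1}\frac{m}{u(m-u)}\Bigr),$$
and the sum equals $2H_{m-1}$. $\square$

### 4.2 The Algorithm

An anchor is now a pair $(i,\pi)$, with $i$ and $\pi$ uniform and independent. Call index $i$ *unmatched* if $\Delta_{ij}\ne\emptyset$ for all $j>i$.

The *One-Pass Masking Algorithm* chooses
$$s=\bigl\lceil C\epsilon^{-2}m\log n\,(m\log n+\log(1/\delta))\bigr\rceil$$
independent anchors, where $C$ is a sufficiently large absolute constant. The guesses are $k=0$ and the powers of two below $2m$. Steps 1–3 run in parallel for all guesses.

1. Set $D_1=\emptyset$ and $\tau=\epsilon/(16k)$, with $\tau=\infty$ for $k=0$.
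2. When $x_j$ arrives, update $w_a^j$, the average of $W_a^j(i,\pi)$ over the anchors. Set $D_{j+1}=D_j\cup\{a:w_a^j\ge\tau\}$.
3. After the pass, accept $k$ if the fraction $\hat\rho$ of unmatched anchors is at most $\beta+3\epsilon/4$.
4. Output $D=D_{n+1}$ for the smallest accepted guess, or $[m]$ if there is none.

To compute ranks, an anchor keeps for each $a$ the number of indices $l$ so far for which $\Delta_{il}$ has no attribute preceding $a$. It thus needs $O(m)$ words per guess. (To keep the sums short, one may round every charge up to a power of two. This preserves Lemma 7 and at most doubles the bounds in (2) and Lemma 8, so only constants change.)

The schedule produced by the algorithm depends on the anchors. We therefore need estimates that hold for all schedules at once. For a fixed schedule, let $\mu_a^t=\mathbb E_{i,\pi}W_a^t(i,\pi)$, and let $\rho$ be the fraction of all indices that are unmatched.

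**LEMMA 9.** *With probability at least $1-\delta$, the following hold for all schedules, all $a$ and $t$, and all guesses $k\ge1$:*

*(i) if $w_a^t<\tau$ then $\mu_a^t<2\tau$;*

*(ii) if $w_a^t\ge\tau$ then $\mu_a^t>\tau/2$;*

*(iii) $|\hat\rho-\rho|\le\epsilon/4$.*

PROOF. For a fixed schedule, $w_a^t$ averages $s$ independent variables in $[0,H_n]$ with mean $\mu_a^t$. By the Chernoff bounds, each of (i) and (ii) fails with probability at most $e^{-s\tau/(6H_n)}$, and $\tau\ge\epsilon/(32m)$. By Hoeffding's inequality, (iii) fails with probability at most $2e^{-s\epsilon^2/8}$. There are $2^{O(m\log n)}$ events in all, so a union bound applies. $\square$

Given an attribute set $D^*$, call $(i,j)$ a *link* if $x_j$ is the next tuple after $x_i$ in its $\overline{D^*}$-class. There are $n-F(\overline{D^*})$ links. They have distinct first indices and distinct second indices. A link is *broken* if $\Delta_{ij}\ne\emptyset$.

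**LEMMA 10.** *Assume $n\ge4m/\epsilon$ and the event of Lemma 9. The run for a guess $k\ge1$ deletes at most $32\Lambda k/\epsilon$ attributes. For every $D^*$ of size at most $k$, it leaves at most $\epsilon n/2$ links broken.*

PROOF. Fix the schedule of this run. By (ii), each deleted attribute has $\mu_a^n>\tau/2$. By Lemma 8, $\sum_a\mu_a^n\le\Lambda$. So at most $2\Lambda/\tau=32\Lambda k/\epsilon$ attributes are deleted.

Let $t_a$ be the largest $t\in\{0,\dots,n\}$ with $w_a^t<\tau$. Take any ordering $\pi$. A broken link $(i,j)$ has $\Delta_{ij}\subseteq D^*$, so it charges some $a\in D^*$. Since $a\notin D_j$, we have $j\le t_a+1$. At most one link has $j=t_a+1$. By Lemma 7, the number of broken links is at most
$$\sum_{a\in D^*}\Bigl(1+2\sum_iW_a^{t_a}(i,\pi)\Bigr).$$
Average this bound over all $\pi$, keeping the schedule and the times $t_a$ fixed. By (i), the result is
$$\sum_{a\in D^*}(1+2n\mu_a^{t_a})\le m+4k\tau n=m+\epsilon n/4\le\epsilon n/2.\qquad\square$$

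If $n<4m/\epsilon$, the algorithm instead stores the table and applies Theorem 5.

**THEOREM 11.** *The algorithm makes one pass, runs in polynomial time, and uses space*
$$O\bigl(\epsilon^{-2}m^2\log m\log n\,(m\log n+\log(1/\delta))\bigr).$$
*With probability at least $1-\delta$, its output satisfies $F(\bar D)\le(\beta+\epsilon)n$ and $|D|=O(k^*\epsilon^{-1}\log m\log^2n)$.*

PROOF. For $n<4m/\epsilon$ this follows from Theorem 5. Otherwise the space is $O(sm\log m)$. Assume the event of Lemma 9.

In any run, an index that is last for $\overline{D_{n+1}}$ is unmatched, because every $D_j$ is contained in $D_{n+1}$. So an accepted guess leaves distinct ratio at most $\rho\le\hat\rho+\epsilon/4\le\beta+\epsilon$.

If $k^*=0$, the run for $k=0$ has $\rho=F([m])/n\le\beta$. It is accepted and deletes nothing. Otherwise take the guess $k\in[k^*,2k^*)$ and an optimal $D^*$. The first index of an unbroken link is matched. By Lemma 10,
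$$\rho n\le F(\overline{D^*})+\epsilon n/2\le(\beta+\epsilon/2)n,$$
so $k$ is accepted. The output comes from a guess no larger than $k$, and has size at most $64\Lambda k^*/\epsilon$. $\square$

Lemma 10 compares one run with every $D^*$ of size at most $k$, whatever $D^*$ was chosen to achieve. This gives a guarantee for $K$-anonymity as well.

**COROLLARY 12.** *Let $1\le k\le m$ and $K\ge 2$ be given, and suppose $n\ge4mK/\epsilon$. In one pass and space polynomial in $m,K,1/\epsilon,\log(n/\delta)$, one can find $D$ such that, with probability at least $1-\delta$,*
$$|D|=O(kK\epsilon^{-1}\log m\log^2 n)\quad\text{and}\quad X_K(D)\le\min_{|D^*|\le k}X_K(D^*)+\epsilon n .$$

PROOF. Run Steps 1 and 2 for the single guess $k$, with $\epsilon/K$ in place of $\epsilon$. Lemmas 9 and 10 do not use that $k$ is a power of two.

Cut each $\overline{D^*}$-class at its broken links, of which there are at most $\epsilon n/(2K)$ in total. Every piece lies inside a $\bar D$-class. The classes that were cut yield at most $\epsilon n/K$ pieces. A tuple counted by $X_K(D)$ but not by $X_K(D^*)$ lies in one of these pieces, and that piece has fewer than $K$ members. $\square$

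## 5. RELATED WORK

The closest work is that of Motwani and Xu [14], whose problems we adopt. Hildebrant, Le, Ta and Vu [9] improved the sample size for the separation ratio to $O(m/\sqrt\epsilon)$ tuples. We know of no earlier one-pass algorithm for either distinct-ratio problem that has a polylogarithmic ratio and space polynomial in $m$ and $\log n$.

Cormode, Dickens and Woodruff [7] showed that a summary giving a constant-factor estimate of $F(A)$, for a set $A$ revealed after the pass, needs $2^{\Omega(m)}$ space. There is no conflict with our results. Their tables have exponentially many tuples, our error is additive, and we need only produce one good set.

Meyerson and Williams [12] proved that $K$-anonymity by attribute suppression is NP-hard. The approximation algorithms in [12, 1, 8] suppress or generalize individual entries, so different tuples may be treated differently. When a column must be recoded in the same way throughout the table, the standard optimal algorithms search a space of exponential size [16, 10, 6]. To our knowledge, Theorems 5 and 6 are the first logarithmic bicriteria guarantees for distinct-ratio masking and for full-domain generalization.

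Several ingredients are borrowed. Sampling a position and watching the rest of the stream is due to Alon, Matias and Szegedy [3]. The weight updates and rounding in Section 2 follow Littlestone's Winnow [11] and online set cover [2]. Lemma 4 applies the heavy and light edges of Sleator and Tarjan [17] to the trie of the tuples. The payments follow the local-ratio method of Bar-Yehuda and Even [5]. Theorem 3 uses the PCP of Minzer and Zheng [13]. Obtaining a logarithmic gap from a gadget exponential in the alphabet size follows the treatment of quadratic programming in [4, 13].

## 6. CONCLUSIONS AND FUTURE WORK

With a fixed tolerance in the distinct ratio, masking has approximation threshold $(\log n)^{1\pm o(1)}$, provided $\beta+\epsilon<1$ and NP has no quasi-polynomial time algorithms. With the same tolerance, masking and finding both have polylogarithmic approximations in one pass and space polynomial in $m$ and $\log n$.

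The one-pass ratio for masking exceeds the offline ratio by a factor $O(\log m\log n)$, and we do not know whether any loss is necessary. Streams in which tuples can also be removed remain open. Our results are worst-case bounds, and we have not evaluated the algorithms experimentally.

## 8. APPENDIX

### 8.1 Projection Games

A *projection game* consists of a bipartite graph $(U\cup V,E)$, a probability distribution on $E$, alphabets $\Sigma_U$ and $\Sigma_V$, and a map $\phi_e:\Sigma_U\to\Sigma_V$ for each edge. A labeling $\ell$ satisfies $e=(u,v)$ if $\phi_e(\ell(u))=\ell(v)$. The *value* of the game is the largest probability, over labelings, that a random edge is satisfied. We discard edges and vertices of probability zero.

We use the construction behind Theorem 1.4 of [13], whose parameters are summarized in Section 1.1.2 of that paper. Below, $Q$ is the larger of the alphabet size and the logarithm of the size of their game.

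**THEOREM 13 [13].** *For all constants $\xi,\theta>0$ there is a quasi-polynomial time reduction from SAT to projection games of size at most $2^Q$ with alphabets of size at most $Q$. Here $Q$ tends to infinity with the formula size and is polylogarithmic in it. Satisfiable formulas give value at least $1-\theta$, and unsatisfiable formulas give value at most $Q^{-1+\xi}$.*

### 8.2 Proof of Theorem 3

Set
$$\xi=\gamma/4,\qquad d=\lceil1/\xi\rceil,\qquad \zeta=\tfrac14\min(\beta,1-\beta'),\qquad h=\max(K,\lceil1/\zeta\rceil).$$
Take the game of Theorem 13 with $\theta=\zeta/d$. Let $\nu$ be the distribution of the endpoint in $V$ of a random edge.

**Blocks.** A random *star* is obtained by drawing $u$ from its marginal distribution, and then drawing $d$ independent edges $e_1=(u,v_1),\dots,e_d=(u,v_d)$ conditioned on $u$. Let $Z\le|E|^d$ be the number of possible stars. Form a list in which a star of probability $q$ appears $\lceil qZ/\zeta\rceil$ times, and call the entries *blocks*. The list has length at least $Z/\zeta$. Hence the fraction of blocks in any set of stars exceeds the probability of that set by at most $\zeta$.

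**The table.** There is a tuple $(B,y)$ for each block $B$ and each vector $y\in[h]^{\Sigma_U}$. For each $v\in V$ and $b\in\Sigma_V$ there are $c_v=\lceil|V|\nu(v)\rceil$ identical copies of an attribute $(v,b)$. On the tuple $(B,y)$, this attribute displays:

- the position of $B$ in the list;
- the coordinates $y_\sigma$ for which some edge $e_j$ of $B$ has $v_j=v$ and $\phi_{e_j}(\sigma)=b$.

Put $k=\sum_vc_v\le2|V|$. The table has size $2^{O(Q)}$, so it is built in quasi-polynomial time, and $\log n=O(Q)$.

Given a deleted set $D$, let $S_v$ be the set of labels $b$ for which all copies of $(v,b)$ lie in $D$. Call a star or block *covered* if some $\sigma\in\Sigma_U$ has $\phi_{e_j}(\sigma)\in S_{v_j}$ for all $j$.

In a covered block, no remaining attribute displays the coordinate $y_\sigma$, so every tuple lies in a class of size at least $h$. In an uncovered block, every coordinate is displayed, as is the position of the block. Every tuple of such a block is unique in the table.

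**Satisfiable formulas.** Take a labeling $\ell$ of value at least $1-\theta$, and delete all copies of $(v,\ell(v))$ for every $v$. This deletes $k$ attributes. With probability at least $1-d\theta=1-\zeta$, all edges of a random star are satisfied, and the star is then covered. So at most a $2\zeta$ fraction of the blocks is uncovered. Therefore $X_K(D)\le2\zeta n$ and $F(\bar D)\le(2\zeta+1/h)n$. Both are at most $\beta n$.

**Unsatisfiable formulas.** Put $\alpha=Q^{1-3\xi}$. For large $Q$ we have $\alpha\ge(\log n)^{1-\gamma}$. Suppose that $|D|\le\alpha k$ and that at least a $4\zeta$ fraction of the blocks is covered. Then a random star is covered with probability at least $3\zeta$.

From $\sum_vc_v|S_v|\le\alpha k$ we get $\sum_v\nu(v)|S_v|\le2\alpha$. Replace by the empty set every $S_v$ of size greater than $2\alpha d/\zeta$. By Markov's inequality, the affected vertices have $\nu$-measure at most $\zeta/d$. Each $v_j$ has distribution $\nu$, so a random star is still covered with probability at least $2\zeta$.

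Call $u$ *good* if a random star centered at $u$ is covered with probability at least $\zeta$. A random center is good with probability at least $\zeta$. Let $q(u,\sigma)$ be the probability that a random edge $e=(u,v)$ at $u$ has $\phi_e(\sigma)\in S_v$. The edges of a star are independent given $u$, so a good $u$ has $\sum_\sigma q(u,\sigma)^d\ge\zeta$. Hence some $\sigma$ satisfies
$$q(u,\sigma)\ge(\zeta/Q)^{1/d}\ge\zeta Q^{-\xi}.$$

Give each good $u$ such a label. Give each $v$ with $S_v\neq\emptyset$ a uniformly random label from $S_v$, and label the other vertices arbitrarily. The expected value of this labeling is at least
$$\zeta\cdot\zeta Q^{-\xi}\cdot\frac{\zeta}{2\alpha d}=\frac{\zeta^3}{2d}\,Q^{-1+2\xi}.$$
For large $Q$ this exceeds $Q^{-1+\xi}$, contradicting Theorem 13.

So fewer than a $4\zeta$ fraction of the blocks is covered, and $X_2(D)>(1-4\zeta)n\ge\beta'n$. A polynomial-time algorithm distinguishing the two cases would therefore decide SAT in quasi-polynomial time. $\square$
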